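# Restraint Dynamics Estimators: A Short Proof of the PathFlow Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based search for a minimum free energy path needs the mean force, a metric tensor and the derivatives of both. PathFlow [Liu et al., 2022] estimates these four quantities from one restrained trajectory, and its main theorem bounds their errors in terms of the spring constant $k$ and the simulation time $T$. The original proof combines Fourier analysis, an imported central limit theorem and eight separate estimates. In this paper, we obtain all four bounds from the quotient rule, one Taylor expansion and the variance formula for a time average. The argument also halves the powers of $k$ in the sampling error. We make explicit the mixing condition on which the original proof relies, show that it cannot simply be dropped, and prove the bounds without it when the level set is compact, regular and connected.

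## 1 INTRODUCTION

Transitions of a large molecular system are usually described through a few collective variables (CVs). In these variables, the minimum free energy path is determined by the free energy $U$ and a metric tensor $M$ [Maragliano et al., 2006]. Neither is available in closed form. They are probed by tying the CVs to a point $z$ with a spring of stiffness $k$ and averaging along a trajectory of length $T$.

To train their path finder, Liu et al. [2022] use such an estimator $F^{(T,k)}$ for each of

$$F=M_{ij},\quad \nabla_iU,\quad \nabla_lM_{ij},\quad \nabla^2_{ij}U .$$

Let $m=0,1,1,2$, respectively, count the derivatives in $F$. Their Theorem 4.1 states that, for ergodic dynamics,

$$|F^{(T,k)}(z)-F(z)|\le O\Big(\frac1k\Big)+O\Big(\frac{k^m}{\sqrt T}\Big).\tag{1}$$

Its proof expands the finite-$k$ error and the finite-$T$ error of each estimator in turn.

In this paper, the four cases are treated as one. Each $F$ is a polynomial of degree at most two in ratios of the form (derivative of a density)/(density). Each estimator is *the same polynomial* in time averages, so it is enough to compare one time average with one ratio. The contributions are the following.

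- We prove (1) with $k^{m/2}$ in place of $k^m$. The proof, in Appendix A, has one elementary lemma and uses neither a Fourier transform nor a central limit theorem.
- We clarify the role of ergodicity. By itself it gives (1) for all large $T$ at fixed $k$, but it does not give a bound uniform in both parameters (Section 5). Uniformity follows from the bounded correlation times used in the original proof. Appendix B derives it instead from the geometry of the level set, with no mixing assumption.

## 2 RELATED LITERATURE

**Restraint Dynamics.** The estimators of $M$ and $\nabla U$ are analyzed by Maragliano et al. [2006]. Liu et al. [2022] extend that Fourier argument to derivatives, and quote from the same work a central limit theorem together with the convergence of correlation times as $k\to\infty$. Theirs is the only earlier proof of all four bounds that we know of. Kästner and Thiel [2006] study the statistical error of restrained mean forces under a normal approximation, in which a restrained CV has variance of order $1/k$. This familiar scaling is the source of our smaller powers of $k$.

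**Gaussian Smoothing.** Dickson et al. [2010] describe the finite-$k$ error as a Gaussian convolution of the CV density and expand it in a Taylor series. Moving derivatives from a kernel onto the density is standard in kernel estimation [Bhattacharya, 1967]. The formulas that express derivatives of a smoothed log-density by a mean and a covariance are known as Tweedie's identities [Hatsell and Nolte, 1971, Efron, 2011]. None of these tools is new. Our contribution is to arrange them so that a single estimate covers the theorem.

**Poincaré Inequalities.** Gong et al. [2025] prove a temperature-independent Poincaré inequality for Gibbs measures that concentrate on a manifold, using a product structure near the manifold and a Lyapunov function away from it. Lee et al. [2026] analyze umbrella sampling under a log-Sobolev inequality on the level sets. Appendix B uses the same product idea as Gong et al. It needs no Lyapunov function, because a weak Poincaré inequality in the sense of Röckner and Wang [2001] is enough for (1).

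## 3 MODEL

Let $p(r)=Z^{-1}e^{-\beta V(r)}$ be a Boltzmann density on $\mathbb R^{3D}$ and let $x:\mathbb R^{3D}\to\mathbb R^N$ be the CVs, with $V$ and $x$ of class $C^2$. Put $G_{ij}=\nabla x_i\cdot\nabla x_j$. For a function $f(r)$, let $\rho_f$ be the density of the image of the measure $fp\,dr$ under $x$:

$$\int \varphi(x(r))\,f(r)\,p(r)\,dr=\int\varphi(y)\,\rho_f(y)\,dy .$$

We need $\rho_f$ only near a fixed point $z$. With $\rho=\rho_1$, the free energy and the metric tensor are

$$U=-\beta^{-1}\ln\rho,\qquad M_{ij}=\rho_{G_{ij}}/\rho .\tag{2}$$

The restraint dynamics, assumed to be defined for all time, is

$$dr=-\nabla V_k(r)\,dt+\sqrt{2/\beta}\;dW,\qquad V_k=V+\tfrac k2|x-z|^2 .\tag{3}$$

Its stationary density is $p_k\propto e^{-\beta V_k}$, and $\mathbb E_k$ and $\operatorname{Var}_k$ refer to this density. We write

$$\langle g\rangle=\frac1T\int_0^Tg(r(t))\,dt .$$

The dynamics is *ergodic* if $\langle g\rangle\to\mathbb E_kg$ almost surely as $T\to\infty$, for each $g\in L^1(p_k)$.

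The transition semigroup $P_t$ of (3) is self-adjoint on $L^2(p_k)$, with Dirichlet form $\beta^{-1}\mathbb E_k|\nabla u|^2$ [Bakry et al., 2014]. The stationary autocovariance of $g\in L^2(p_k)$ is therefore

$$c_g(t)=\operatorname{Cov}\big(g(r(0)),g(r(t))\big)=\operatorname{Var}_k(P_{t/2}\,g)\ge0 .\tag{4}$$

The *correlation time* is $\tau_k[g]=c_g(0)^{-1}\int_0^\infty c_g(t)\,dt$, taken to be $0$ for constant $g$. It is unchanged when $g$ is rescaled or shifted by a constant.

The following regularity is assumed throughout.

**(R)** On a neighborhood of $z$, the functions $U$ and $M$ have bounded derivatives up to order four and three respectively, and each $\rho_{G_{ij}^2}$ is bounded. Also $G_{ij}\in L^2(p_{k_0})$ for some $k_0$.

**Remark 3.1.** Liu et al. leave regularity implicit. The derivatives and second moments in (R) are the ones that appear in the constants of their Appendix A.

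## 4 ESTIMATORS BY RESTRAINT DYNAMICS

Set $s=\beta k\,(x-z)$. In this notation, the estimators in Eqs. (16), (17) and (20) of Liu et al. [2022] are

$$\begin{aligned}
M^{(T,k)}_{ij}&=\langle G_{ij}\rangle, &
\nabla_lM^{(T,k)}_{ij}&=\langle G_{ij}s_l\rangle-\langle G_{ij}\rangle\langle s_l\rangle,\\
\beta\,\nabla_iU^{(T,k)}&=-\langle s_i\rangle, &
\beta\,\nabla^2_{ij}U^{(T,k)}&=\langle s_i\rangle\langle s_j\rangle-\langle s_is_j-\beta k\delta_{ij}\rangle .
\end{aligned}\tag{5}$$

### 4.1 ESTIMATION ERROR

For a bound uniform in $k$ and $T$, ergodicity must not degenerate as the spring stiffens. Either one of the following conditions is enough.

**(E1)** The correlation times of $G_{ij}$, $s_i$, $G_{ij}s_l$ and $s_is_j$ stay bounded as $k\to\infty$.

**(E2)** The functions $V$ and $x$ are smooth, and $x^{-1}(Q)$ is compact for some closed cube $Q$ centered at $z$. The level set $\Sigma=x^{-1}(z)$ is nonempty and connected, and the matrix $G$ is invertible on $\Sigma$.

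Condition (E1) is the setting of the original proof. Lemma A.2 of Liu et al. asserts that these correlation times converge, and their limits enter (1) as finite constants. Condition (E2) makes no reference to the dynamics.

**Theorem 4.1.** *Assume (R). Let $F$ be $M_{ij}$, $\nabla_iU$, $\nabla_lM_{ij}$ or $\nabla^2_{ij}U$, with $m=0,1,1,2$ respectively. The following hold for all sufficiently large $k$, with $C$ independent of $k$ and $T$.*

*(a) If the dynamics (3) is ergodic, then almost surely $|F^{(T,k)}(z)-F(z)|\le C/k$ for all sufficiently large $T$.*

*(b) If $r(0)\sim p_k$ and either (E1) or (E2) holds, then for every $T\ge1$,*

$$\mathbb E\,\big|F^{(T,k)}(z)-F(z)\big|\le C\Big(\frac1k+\frac{k^{m/2}}{\sqrt T}\Big).\tag{6}$$

Appendix A proves the theorem, and Appendix B supplies the one additional estimate needed under (E2).

Part (a) gives (1) under ergodicity alone in the regime of the original argument, where $T\to\infty$ at fixed $k$. Part (b) gives it at finite $T$. By Markov's inequality, the error is at most $\eta^{-1}$ times the right side of (6) with probability at least $1-\eta$. If the law of $r(0)$ is only within total variation distance $\eta$ of $p_k$, as after a burn-in, the same bound holds with probability at least $1-2\eta$.

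For accuracy $\epsilon$, take $k$ of order $1/\epsilon$ and $T$ of order $\epsilon^{-2-m}$. This gives $\epsilon^{-3}$ for the first derivatives and $\epsilon^{-4}$ for the Hessian, where (1) gives $\epsilon^{-4}$ and $\epsilon^{-6}$.

## 5 EXAMPLE: A DISCONNECTED LEVEL SET

This example shows that ergodicity alone cannot replace (E1) or (E2) in part (b), even with the weaker rates of (1). It is not used in the proof.

**Setup.** Take $D=1$, $\beta=1$, $V=|r|^2/2$, $x=(\phi(r_1),r_2,r_3)$ and $z=0$. Here $\phi$ is smooth, negative on $[-\frac12,\frac12]$, and

$$\phi(\xi)=-(\xi+1)\ \ \text{for }\xi\le-\tfrac12,\qquad \phi(\xi)=2(\xi-1)\ \ \text{for }\xi\ge\tfrac12 .$$

For every $k$, the dynamics is a nondegenerate diffusion with Lipschitz drift and a stationary probability density, so it is ergodic. The level set is $\{(\pm1,0,0)\}$. Condition (R) holds, as does all of (E2) except connectedness. The function $G_{11}=(\phi')^2$ equals $1$ on the left half-line and $4$ on the right. The two points have weights proportional to $1/|\phi'|$, so

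$$M_{11}(0)=\frac{1+4\cdot\frac12}{1+\frac12}=2 .$$

**Result.** Fix $T$, start from $p_k$ and let $k\to\infty$. Then $|r_1(0)|\to1$ in probability. Until it leaves its half-line, $r_1$ is an Ornstein–Uhlenbeck process with rate $\lambda\ge k$ and a center tending to $\pm1$. Its noise term is $\sqrt2$ times

$$\int_0^te^{-\lambda(t-t')}dW_{t'}=W_t-\lambda\int_0^te^{-\lambda(t-t')}W_{t'}\,dt' ,$$

which tends to $0$ uniformly on $[0,T]$, since $W$ is continuous and $W_0=0$. With probability tending to one, the path therefore stays in its half-line. Then $M_{11}^{(T,k)}\in\{1,4\}$ and the error is at least $1$. As $T$ was arbitrary, no bound $C(1/k+1/\sqrt T)$ holds uniformly, in expectation or in probability.

## 6 CONCLUSION AND PERSPECTIVE

The four PathFlow error bounds are instances of one estimate for a derivative of a Gaussian-smoothed density. Seeing them this way removes the case analysis and lowers the guaranteed simulation time. We do not claim that the powers of $k$ in (6) are optimal. Like the original theorem, ours concerns continuous time, and the error from discretizing the stiff dynamics requires a separate analysis.

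## A PROOF OF THEOREM 4.1

Throughout, $k\ge1$ is large, and the constants $C,b>0$ and those in $O(\cdot)$ do not depend on $k$ or $T$. Let $\gamma$ be the centered Gaussian density on $\mathbb R^N$ with covariance $(\beta k)^{-1}I$. Then

$$p_k=q^{-1}\,\gamma(x-z)\,p,\qquad q=\int\gamma(x-z)\,p\,dr .$$

For a derivative $\partial^\alpha$ of order $n$, put $h_\alpha=\partial_z^\alpha[\gamma(x-z)]/\gamma(x-z)$. For $n=0,1,2$ this reads

$$h_0=1,\qquad h_i=s_i,\qquad h_{ij}=s_is_j-\beta k\delta_{ij}.$$

Define

$$a_\alpha[f]=\frac{\partial^\alpha\rho_f(z)}{\rho(z)},\qquad \hat a_\alpha[f]=\langle fh_\alpha\rangle .$$

Differentiating (2) gives, at $z$,

$$\begin{aligned}
M_{ij}&=a_0[G_{ij}], &
\nabla_lM_{ij}&=a_l[G_{ij}]-a_0[G_{ij}]\,a_l[1],\\
\beta\,\nabla_iU&=-a_i[1], &
\beta\,\nabla^2_{ij}U&=a_i[1]\,a_j[1]-a_{ij}[1].
\end{aligned}\tag{7}$$

**Replacing each $a$ by $\hat a$ turns (7) into (5).** In every term, the orders of the factors add up to $m$.

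It remains to compare $\hat a$ with $a$. Fix a pair $(f,\alpha)$ that occurs in (7), so that $f=1$ and $n\le2$, or $f=G_{ij}$ and $n\le1$. In both cases $\rho_f$ has $n+2$ bounded derivatives near $z$, by (R). Write $g=fh_\alpha$, $a=a_\alpha[f]$ and $\hat a=\langle g\rangle$.

**Lemma A.1** (Two moments). *We have $\mathbb E_kg=a+O(1/k)$ and $\mathbb E_kg^2=O(k^n)$.*

*Proof.* Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ near $z$ and has compact support in the neighborhood of (R). Where $\chi(y)\ne1$, the distance $|y-z|$ is bounded below. On that set, $\gamma(y-z)$ times any fixed polynomial in $k$ and $y$ is at most $Ce^{-bk}e^{-\beta k_0|y-z|^2/2}$. Since $f\in L^2(p_{k_0})$,

$$\int_{\{\chi(x)\ne1\}}(1+g^2)\,\gamma(x-z)\,p\,dr=O(e^{-bk}).\tag{8}$$

We may thus insert $\chi(x)$ at an exponentially small cost, and then integrate by parts:

$$\begin{aligned}
q\,\mathbb E_kg&=\int(\chi\rho_f)(y)\;\partial_z^\alpha[\gamma(y-z)]\,dy+O(e^{-bk})\\
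&=\int\partial^\alpha(\chi\rho_f)(y)\;\gamma(y-z)\,dy+O(e^{-bk})\\
&=\partial^\alpha\rho_f(z)+O(1/k).
\end{aligned}$$

The last step is Taylor's formula at $z$ for $\partial^\alpha(\chi\rho_f)$, whose second derivatives are bounded. The linear term integrates to zero, and $\int|y|^2\gamma(y)\,dy=N/(\beta k)$. The case $g=1$ gives $q=\rho(z)+O(1/k)$, where $\rho(z)=e^{-\beta U(z)}>0$. Dividing by $q$ proves the first claim.

For the second, note that $h_\alpha^2\le Ck^n(1+k|x-z|^2)^n$. With (8), this gives

$$q\,\mathbb E_kg^2\le Ck^n\,\sup(\chi\rho_{f^2})\int(1+k|y|^2)^n\,\gamma(y)\,dy+O(e^{-bk}).$$

By scaling, the last integral does not depend on $k$. ∎

### A.1 ERROR AT LARGE $T$

By ergodicity and Lemma A.1, each of the finitely many $\hat a$ converges almost surely to $\mathbb E_kg=a+O(1/k)$. The polynomials in (7) do not depend on $k$, so $F^{(T,k)}(z)$ converges to a deterministic limit within $C/k$ of $F(z)$. Doubling $C$ proves part (a). ∎

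### A.2 ERROR AT FINITE $T$

By stationarity, Fubini's theorem and (4),

$$\operatorname{Var}\langle g\rangle=\frac2{T^2}\int_0^T(T-t)\,c_g(t)\,dt\le\frac2T\int_0^Tc_g(t)\,dt .\tag{9}$$

Under (E1), the right side is at most $2\tau_k[g]\,\mathbb E_kg^2/T=O(k^n/T)$. In particular,

$$\operatorname{Var}\langle g\rangle\le C\big(k^n/T+k^{-2}\big).\tag{10}$$

Under (E2), inequality (10) is proved in Appendix B. Adding the bias from Lemma A.1 gives

$$\big(\mathbb E|\hat a-a|^2\big)^{1/2}\le Ce_n,\qquad e_n=\frac1k+\frac{k^{n/2}}{\sqrt T}.$$

This bounds the error of the linear terms in (7). For a product of factors $a,a'$ of orders $n+n'=m$, write

$$\hat a\hat a'-aa'=a'(\hat a-a)+a(\hat a'-a')+(\hat a-a)(\hat a'-a').$$

By the Cauchy–Schwarz inequality, its expected absolute value is at most $C(e_n+e_{n'}+e_ne_{n'})$. For $k,T\ge1$ we have $e_n,e_{n'}\le e_m$ and $e_ne_{n'}\le3e_m$. This proves (6). ∎

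## B VARIANCE BOUND WITHOUT A MIXING ASSUMPTION

We prove (10) under (E2). A probability measure $\mu$ has *Poincaré constant* at most $K$ if $\operatorname{Var}_\mu u\le K\int|\nabla u|^2d\mu$ for all $u\in H^1(\mu)$. We use three classical facts.

1. The normalized volume of a compact connected Riemannian manifold has a finite Poincaré constant [Hebey, 1999, Theorem 2.10].
2. A Gaussian with covariance $\sigma^2I$, conditioned on a convex body, has Poincaré constant at most $\sigma^2$ [Brascamp and Lieb, 1976].
3. The Poincaré constant of a product of two measures is at most the larger of their constants [Bakry et al., 2014, Proposition 4.3.1].

**Product coordinates.** By compactness, we may shrink $Q$ so that $G$ is invertible on $\Omega=x^{-1}(Q)$. We use Ehresmann's classical construction. For $\omega\in\Sigma$ and $y\in Q$, let $\Phi(\omega,y)$ be the point reached from $\omega$ at time one along the vector field

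$$\sum_{i,j}(G^{-1})_{ij}\,(y_j-z_j)\,\nabla x_i .$$

Along this flow $x$ has constant velocity $y-z$. The flow therefore stays in the compact set $\Omega$, and $x(\Phi(\omega,y))=y$. Reversing the flow gives a smooth inverse, so $\Phi:\Sigma\times Q\to\Omega$ is a diffeomorphism. It does not depend on $k$.

Let $\mu$ be the product of the normalized volume of $\Sigma$ and the Gaussian $\gamma(y-z)\,dy$ conditioned on $Q$. By facts 1–3, its Poincaré constant is bounded in $k$. In the coordinates $\Phi$, the density of $p_k|_\Omega$ with respect to $\mu$ lies between two positive constants independent of $k$. Indeed, $p\circ\Phi$ and the Jacobian of $\Phi$ are positive and continuous on a compact set, $q\to\rho(z)$, and the Gaussian mass of $Q$ tends to $1$.

**A weak Poincaré inequality.** Let $u\in H^1(p_k)$ be bounded and put $\bar u=\int u\circ\Phi\,d\mu$. Since $\Phi$ has bounded derivative,

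$$\int_\Omega(u-\bar u)^2p_k\,dr\le C\operatorname{Var}_\mu(u\circ\Phi)\le C\int|\nabla(u\circ\Phi)|^2d\mu\le C\,\mathbb E_k|\nabla u|^2 .$$

Outside $\Omega$, use $|u-\bar u|\le2\|u\|_\infty$ and (8), with $\chi$ supported in $Q$. Together these give

$$\operatorname{Var}_ku\le C\,\mathbb E_k|\nabla u|^2+Ce^{-bk}\|u\|_\infty^2 .\tag{11}$$

**The time average.** Let $v=g\mathbf 1_\Omega$. Since $\Omega$ is compact, $\|P_{t/2}v\|_\infty\le\|v\|_\infty\le Ck^2$. For $t>0$, differentiating (4) gives $c_v'(t)=-\beta^{-1}\mathbb E_k|\nabla P_{t/2}v|^2$. Hence (11) with $u=P_{t/2}v$ reads

$$c_v(t)\le-C\,c_v'(t)+Ck^4e^{-bk}.$$

Integrate over $[0,T]$, using $c_v(T)\ge0$ and $c_v(0)\le\mathbb E_kg^2=O(k^n)$. Then (9), applied to $v$, yields

$$\operatorname{Var}\langle v\rangle\le C\big(k^n/T+k^4e^{-bk}\big).$$

Finally, Jensen's inequality and (8) give $\mathbb E\big[\langle g-v\rangle^2\big]\le\mathbb E_k(g-v)^2=O(e^{-bk})$. Since $\operatorname{Var}\langle g\rangle\le2\operatorname{Var}\langle v\rangle+2\,\mathbb E\big[\langle g-v\rangle^2\big]$ and $k^4e^{-bk}=O(k^{-2})$, inequality (10) follows. ∎
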